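# Lie brackets and delay uncertainty determine the size of finite-rank neural operator predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

Stability theorems for delay-adaptive control with learned predictors assume a uniform error $\epsilon$ and leave open how large a network this requires. We answer this question for neural operators whose nonlocal layers have finite total rank $m$, which include averaging operators, Fourier neural operators and DeepONets. The plant is smooth and forward complete. The input history has $s\ge1$ bounded derivatives, and $s=0$ is also allowed for input-affine plants. We define an integer $r$ from the first nonvanishing Lie bracket in an explicit family, and assume that such a bracket is nonzero in the operating domain.

We treat two scenarios. (i) If the distributed input is measured, or rescaled by the delay estimate, the optimal worst-case prediction error has exact order $m^{-(2s+r)}$. One averaging layer attains this order, no depth improves it, and the least network size is $\epsilon^{-1/(2s+r)+o(1)}$. (ii) If the history is compressed before the estimate is used, the exact order is $m^{-(2s+r)}+(\overline{\Delta D}/m)^{s+1}$, where $\overline{\Delta D}$ is the length of the delay interval. For analytic input-affine plants in $\mathbb R^n$ with no such bracket, $n$ integrals predict exactly in scenario (i).

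As an application, for globally Lipschitz single-input affine plants with a measured distributed input, we implement both the feedback and the delay update law by one network of explicit size. The lower bounds concern prediction accuracy, not stabilizability.

## 1 Introduction

In this work, we determine how large a finite-rank neural operator must be to predict the state of a given nonlinear plant across an unknown input delay. Bhan, Krstic and Shi [1] study delay-adaptive feedback under a predictor with uniform error $\epsilon$. They obtain that predictor from a universal approximation theorem, and they leave its number of parameters undetermined.

We find the exact exponent, plant by plant, under the assumptions in the abstract. For both biological benchmarks of [1] and its $C^2$ histories, the necessary and sufficient rank has order $\epsilon^{-1/6}$ for the value used by the feedback. It has order $\epsilon^{-1/3}$ for the whole predictor profile.

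### 1.1 Predictor feedback and its approximations

For a linear plant with known delay, Artstein's reduction [2] computes the prediction from $n$ integrals of the input history. For a nonlinear plant, the prediction solves a differential equation [3], which must be approximated [4]. Bresch-Pietri and Krstic [5] developed the adaptive design for unknown delays, and neural operator predictors were studied in [1,6,7]. We show that for analytic input-affine plants there is nothing between Artstein's situation and a polynomial cost. Either $n$ integrals give the exact prediction, or the error from $m$ integrals is comparable to a fixed integer power of $1/m$.

### 1.2 Complexity of operator learning

One averaging layer suffices for universality [8]. Lanthaler and Stuart [9] prove exponential lower bounds for the hardest operators in smoothness classes, and Schaeffer [10] proves lower bounds over classes of semilinear equations. Lower bounds for particular operators are known for architectures with linear reconstruction [11]. The closest work is by Zenner, Rupp and Schuster [12], who bound from above the size of Fourier neural operators for controlled differential equations. Our lower bound applies to an individual plant and a finite-dimensional output. It allows arbitrary depth, arbitrary continuous nonlinearities and unbounded weights, and it is matched by a construction.

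Several ingredients are classical. Noncommuting vector fields limit the order of stochastic integration schemes [13], and related issues arise in the discretization of control systems [14,15]. In the scalar affine case our brackets are those of singular optimal control [16] and of quadratic obstructions to controllability [17]. We use the chronological calculus [18]. The lower bound combines the cut-and-paste argument of communication complexity [19,20], which has also been applied to control [21], with the Borsuk–Ulam constructions of [22,23].

### 1.3 Notation

We write $\nabla$ for a Jacobian, $e_l$ for a coordinate vector, and $\alpha,\beta$ for multi-indices. Vector fields act on functions as derivations, and $[A,B]=\nabla B\,A-\nabla A\,B$. The pull-back of $A$ by a map $\Theta$ is $\Theta^*A=(\nabla\Theta)^{-1}A\circ\Theta$. The constant $C$ may change from line to line. It may depend on the plant and the operating domain, but never on $m$, $\epsilon$ or a mesh size. We write $a\asymp b$ for $b/C\le a\le Cb$.

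## 2 Technical background

### 2.1 The predictor under an unknown delay

Consider
$$\dot X(t)=f(X(t),U(t-D)),\qquad X\in\mathbb R^n,\quad U\in\mathbb R^d,$$
where $D\in\mathcal D=[\underline D,\overline D]$, $\underline D>0$ and $\overline{\Delta D}=\overline D-\underline D$. The distributed input is $u(x,t)=U(t+D(x-1))$, $x\in[0,1]$. For a delay estimate $\varphi\in\mathcal D$, the predictor profile and the prediction are
$$p(x)=X+\varphi\int_0^xf(p(y),u(y))\,dy,\qquad P(X,u,\varphi)=p(1).\tag{1}$$

Fix closed balls $\mathcal X\subset\mathbb R^n$ and $\mathcal U\subset\mathbb R^d$ of positive radius, a number $L>0$ and an integer $s\ge0$. Let $K_s$ consist of the functions $u:[0,1]\to\mathcal U$ in $W^{s,\infty}$ with $\|u^{(j)}\|_\infty\le L$ for $1\le j\le s$. Thus $K_0$ consists of all Borel functions with values in $\mathcal U$. Our lower bounds use only $C^\infty$ inputs, so the results also hold for balls of $C^s$.

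**Assumption 1.** The map $f$ is $C^\infty$ and the system $\dot X=f(X,U)$ is forward complete.

**Assumption 2.** Either $s\ge1$, or $f$ is affine in $U$.

Reachable sets of a forward complete system from compact data in bounded time are bounded [24]. We can therefore fix a closed ball $\mathcal Z$ containing the unit neighborhood of all the profiles (1).

### 2.2 Neural operators of finite rank

**Definition 1.** A predictor has *rank* $m$ if it successively computes $m$ real numbers
$$y_j=\int_{[0,1]}\phi_j\big(x,u(x),X,\varphi,y_1,\dots,y_{j-1}\big)\,\mu_j(dx)\tag{2}$$
and returns $\hat p(x)=Q(x,u(x),X,\varphi,y_1,\dots,y_m)$ and $\hat P=\hat p(1)$. Each $\mu_j$ is a finite Borel measure. Each $\phi_j$ is Borel, bounded on bounded sets, and continuous in its arguments after the first. The map $Q$ is arbitrary.

The neural operators of [1,8] consist of a pointwise lifting network, hidden layers
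$$v\mapsto\sigma\Big(W_lv(x)+b_l+\int_0^1\mathsf K_l(x,y)v(y)\,dy\Big),$$
and a pointwise projection network. Suppose that $\mathsf K_l(x,y)$ is a sum of $m_l$ terms of the form $a(x)a'(y)^\top$. By induction over the layers, the operator has rank $\sum_lm_l$.

With $d_c$ channels, an averaging layer has $m_l=d_c$, and a Fourier layer with cutoff $k_{\max}$ has $m_l\le d_c(2k_{\max}+1)$. Discrete measures $\mu_j$ cover implementations on a grid and DeepONets with $m$ sensor readings.

The *size* of such an operator is its rank plus its numbers of units and nonzero weights. For the three architectures above, the rank term changes the usual count by at most a constant factor. The pointwise networks may have skip connections. We define
$$E_m=\inf_{\text{rank }m}\ \sup_{\mathcal X\times K_s\times\mathcal D}|P-\hat P|.$$

### 2.3 The bracket order

Regard $f_\alpha=\partial_U^\alpha f(\cdot,U)$ as a vector field in $X$ with parameter $U$, and put $\operatorname{ad}A=[f(\cdot,U),A]$.

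**Definition 2.** For $|\alpha|,|\beta|\ge1$ and $j\ge0$, the bracket
$$B_{\beta,j,\alpha}=[f_\beta,\operatorname{ad}^jf_\alpha]$$
has *weight* $|\alpha|+|\beta|+j-1$. The *bracket order* $r$ is the least weight of a bracket that is not identically zero in $(X,U)$. If there is none, $r=\infty$.

Linear plants have $r=\infty$. For a scalar-input affine plant, $r$ is the number of differentiations of the switching function after which the input first appears. The lower bounds need the following condition.

**Assumption 3.** The order $r$ is finite, and some bracket of weight $r$ is nonzero at an interior point of $\mathcal X\times\mathcal U$.

When $r<\infty$, this holds for every operating domain if $f$ is analytic, and for all sufficiently large domains otherwise.

We use two standard identities [18]. If $\Theta_x$ is the flow from time $x_0$ of a field $F_x$ that depends on a parameter $\theta$, then
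$$\frac{d}{dx}\Theta_x^*A=\Theta_x^*[F_x,A],\tag{3}$$
$$\partial_\theta\Theta_y=\nabla\Theta_y\int_{x_0}^y\Theta_x^*(\partial_\theta F_x)\,dx.\tag{4}$$

## 3 Optimal approximation of the predictor operator

**Theorem 1.** *Let Assumptions 1 and 2 hold, and put $\nu=2s+r$.*

1. *If $r<\infty$, then $E_m\le Cm^{-\nu}$ for $m\ge1$. One layer of averages, independent of $X$ and $\varphi$, attains this bound.*
2. *If $r<\infty$, then for each $\delta>0$ and $\epsilon\in(0,1)$, error $\epsilon$ is attained by a $\tanh$ neural operator with one averaging layer, at most $C\epsilon^{-1/\nu}$ channels, and size at most $C_\delta\epsilon^{-1/\nu-\delta}$.*
3. *Under Assumption 3, $E_m\ge m^{-\nu}/C$ for $m\ge1$. Hence, for small $\epsilon$, every finite-rank neural operator with error $\epsilon$ has rank and size at least $\epsilon^{-1/\nu}/C$.*

*Parts 1 and 2 remain true with $r$ replaced by any finite positive integer not exceeding it, also when $r=\infty$.*

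For analytic affine plants this gives a complete alternative.

**Corollary 1.** *Let $f$ be analytic, affine in $U$ and forward complete, and let $s\ge0$. If $r=\infty$, then $E_n=0$. Otherwise $E_m\asymp m^{-(2s+r)}$.*

The exponent comes from the second variation of $P$. Away from the diagonal, its kernel is smooth and can be resolved by moments of the input. Across the diagonal, its derivative of order $r-1$ jumps by a bracket of weight $r$. This jump couples neighboring pieces of the history at every scale.

Finite rank is an essential hypothesis. A layer with the causal kernel $\mathbf 1_{\{y<x\}}$ can perform a Picard iteration, and this kernel has infinite rank. Attention layers are also outside Definition 1.

### 3.1 Cell systems

Let $k=\nu$ if $s\ge1$, and $k=1$ if $s=0$. Fix a cell $I=[x_0,x_0+h]$ with $h$ small, and a value $v\in\mathcal U$. Freeze all the fields $f_\beta$ at $U=v$, including $f_0=f(\cdot,v)$. For coefficients $c=(c_\beta(x))_{1\le|\beta|\le k}$, let $\Theta^c_x$ be the flow from $x_0$ of
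$$z'=\varphi\Big(f_0(z)+\sum_\beta c_\beta(x)f_\beta(z)\Big).\tag{5}$$
Define
$$\|c\|_h=\max_\beta h^{1-|\beta|}\sup_I|c_\beta|,\qquad c[u]_\beta=\frac{(u-v)^\beta}{\beta!}.$$

If $s\ge1$ and $|u-v|\le Ch$, the field (5) with $c=c[u]$ differs from $\varphi f(z,u)$ by $O(h^{\nu+1})$. If $s=0$, the two fields coincide. We call this difference the *truncation error*.

The following lemmas are proved in Appendix A. Norms of vector fields are taken on a fixed compact ball, and the estimates are uniform in $v$, $\varphi$ and $x\in I$.

**Lemma 1.** *If $\|c\|_h,\|\bar c\|_h\le C$, then for $1\le|\alpha|\le k$,*
$$\|(\Theta_x^c)^*f_\alpha-(\Theta_x^{\bar c})^*f_\alpha\|_{C^1}\le C\|c-\bar c\|_h\,h^{r+1-|\alpha|}.$$

**Lemma 2.** *Let $q$ be a polynomial of bounded degree and coefficients, with $|q-v|\le Ch$ on $I$. Suppose that $\|c-c[q]\|_h\le Ch^s$ and $\|\tilde c\|_h\le Ch^s$, and that every $\tilde c_\alpha$ is orthogonal on $I$ to the polynomials of degree less than $s+r$. Then*
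$$\Big\|\int_I\sum_\alpha\tilde c_\alpha(x)(\Theta_x^c)^*f_\alpha\,dx\Big\|_{C^1}\le Ch^{\nu+1}.$$

**Lemma 3.** *If $B_{\beta+\beta',j,\alpha}$ has weight $r$ and $|\beta|\ge1$, then*
$$B_{\beta+\beta',j,\alpha}=(-1)^{|\beta'|}B_{\beta,j,\alpha+\beta'}.$$

### 3.2 Proof of the upper bound

Divide $[0,1]$ into $N$ cells of length $h=1/N$, and let $M=ks+r$. On each cell record the moments
$$\frac1h\int_I\Big(\frac{x-x_0}{h}\Big)^ju(x)^\alpha\,dx,\qquad 0\le j\le M,\quad1\le|\alpha|\le k.\tag{6}$$
These are $O(N)$ averages, and none depends on $X$ or $\varphi$.

Let $v$ be the mean of $u$ on $I$, and let $\Pi$ be the $L^2(I)$ projection onto polynomials of degree at most $M$. The moments (6) determine $v$ and $\Pi c[u]$. Define $\hat p$ by starting at $X$ and solving (5) with $c=\Pi c[u]$ on successive cells.

Let $q$ be the Taylor polynomial of $u$ of degree $s-1$ at $x_0$, or $q=v$ if $s=0$. Then $|u-q|\le Ch^s$, and so $\|c[u]-c[q]\|_h\le Ch^s$. Moreover $\Pi c[q]=c[q]$, and the $L^\infty$ norm of $\Pi$ does not depend on $h$. Therefore
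$$\tilde c=c[u]-\Pi c[u]\quad\text{satisfies}\quad\|\tilde c\|_h\le Ch^s,\tag{7}$$
and Lemma 2 applies to $c=\Pi c[u]+\theta\tilde c$ for every $\theta\in[0,1]$.

Integrate (4) over $\theta$ and add the truncation error. The exact and approximate maps across the cell then differ by at most $Ch^{\nu+1}$ on $\mathcal Z$. The exact map is $(1+Ch)$-Lipschitz there. By induction over the cells, for large $N$ the approximate states stay in $\mathcal Z$ and have error at most $Ch^\nu$ at every node.

This proves part 1 for large $m$, and enlarging $C$ covers the remaining values. Appendix B realizes the construction by a $\tanh$ network and proves part 2. Both arguments use only the vanishing of brackets of weight less than $r$, which gives the last assertion of the theorem. ∎

### 3.3 Proof of the lower bound

We find four inputs on which a given predictor returns the same value, although the mixed difference of the true predictions has order $m^{-\nu}$.

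**Step 1: a reference input.** Fix $\varphi\in\mathcal D$. For $\omega\in\mathbb R^d$ put
$$\Omega=\sum_{j+|\alpha|=r-1}\frac{\varphi^j\omega^\alpha}{j!\,\alpha!}\,B_{e_l,j,\alpha+e_{l'}}.\tag{8}$$
By Assumption 3 and Lemma 3, there are $l,l'$ and an interior point $(X_0,v_0)$ at which $\Omega$ is a nonzero polynomial in $\omega$. Choose $\omega$ such that $\Omega(X_0,v_0)\ne0$, $|\omega|\le L/2$, and $u_0(x)=v_0+\omega x$ stays in the interior of $\mathcal U$. The Jacobian of a flow is invertible, so there is a row vector $\lambda$ with
$$\lambda\,\nabla_XP(X_0,u_0,\varphi)\,\Omega(X_0,v_0)=1.\tag{9}$$

**Step 2: two interlaced waveforms.** Let $T=2^{k+s+r+1}$, and let $\varepsilon_t=\pm1$ be the parity sign of the binary digit sum of $t$. Prouhet's identity states that $\sum_{t<T}\varepsilon_tt^j=0$ for $0\le j\le k+s+r$.

Divide $[0,1]$ into $4T$ equal slots, numbered from $0$. Take a smooth, nonnegative, nonzero bump supported inside one slot. For $0\le t<T$, let $\xi$ equal $\varepsilon_t$ times a translate of this bump in slot $2t$, and let $\zeta$ equal the same in slot $2T-3+2t$. Both functions vanish elsewhere.

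Thus $\xi$ is supported in even slots and $\zeta$ in odd slots. By Prouhet's identity, every odd power of either function is orthogonal to the polynomials of degree at most $k+s+r$. We also have
$$J:=\iint_{x<y}\xi(x)\zeta(y)(y-x)^{r-1}\,dx\,dy\ne0.\tag{10}$$
Indeed, the integral over the whole square is zero. Only one pair of slots contributes to the region $y<x$, namely $2T-3$ and $2T-2$, and the integrand has constant sign on that pair.

**Step 3: four indistinguishable inputs.** Let $\eta,\ell\in(0,1)$ be small. They will be chosen independently of $m$, and the constants below do not depend on them. Divide $[0,\ell]$ into $N=4m$ cells $I_i=[x_i,x_i+h]$, where $h=\ell/N$. For $a,a'\in[-1,1]^N$ define
$$u^{a,a'}=u_0+\rho_1e_l+\rho_2e_{l'},$$
where, on $I_i$,
$$\rho_1(x)=\eta h^sa_i\,\xi\Big(\frac{x-x_i}h\Big),\qquad\rho_2(x)=\eta h^sa'_i\,\zeta\Big(\frac{x-x_i}h\Big).$$
Both perturbations vanish on $[\ell,1]$. For small $\eta$, all these inputs belong to $K_s$.

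Take any predictor of rank $m$, with worst-case error $E$, and evaluate it at $(X_0,\varphi)$. Split each integral (2) into its parts over the even slots and over the rest of $[0,1]$. The resulting list $\mathcal T(a,a')\in\mathbb R^{2m}$ is continuous, by dominated convergence.

For a point $z$ of the sphere $S^{2m}$, divide $[0,N]$ into consecutive intervals of lengths $Nz_j^2$, and give them the signs of $z_j$. Let $a_i(z)$ be the mean of this sign function on $[i-1,i]$. The map $a(z)$ is continuous and odd, and at most $2m$ of its coordinates differ from $\pm1$. The Borsuk–Ulam theorem, applied to $\mathcal T(a(z),a(z))$, gives a vector $a$ with
$$\mathcal T(a,a)=\mathcal T(-a,-a),\qquad\sum_ia_i^2\ge N/2.\tag{11}$$

Given $y_1,\dots,y_{j-1}$, the first part of $y_j$ depends only on $a$ and the second only on $a'$. Induction on $j$ therefore shows that $\mathcal T(a,-a)$ and $\mathcal T(-a,a)$ also equal $\mathcal T(a,a)$. The four inputs agree at $x=1$, so the predictor returns one value on all of them. Hence
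$$4|\lambda|E\ge\Big|\sum_{\sigma,\tau=\pm1}\sigma\tau\,\lambda P(X_0,u^{\sigma a,\tau a},\varphi)\Big|.\tag{12}$$
From now on, $\rho_1$ and $\rho_2$ correspond to $a'=a$.

**Step 4: the second variation.** On $I_i$ use the cell system with $v=v_i:=u_0(x_i)$. Since $\rho_1$ and $\rho_2$ have disjoint supports,
$$c[u^{\sigma a,\tau a}]=c^0+\sigma\tilde c^1+\tau\tilde c^2\qquad(\sigma,\tau=\pm1),\tag{13}$$
where
$$\tilde c^1=\tfrac12\big(c[u_0+\rho_1e_l]-c[u_0-\rho_1e_l]\big)$$
and $\tilde c^2$ is defined likewise. Each component of $\tilde c^1$ is a sum of odd powers of $\rho_1$ multiplied by polynomials of degree less than $k$. So $\tilde c^1$, and similarly $\tilde c^2$, has the orthogonality required in Lemma 2. Their norms $\|\cdot\|_h$ are at most $C\eta h^s$.

Use the right side of (13) for all $(\sigma,\tau)\in[-1,1]^2$. It is a convex combination of its corner values, so it lies within $Ch^s$ of $c[u_0]$ in the norm $\|\cdot\|_h$. Let $\Theta_x$ be the flow from $0$ of the concatenated cell systems. Let $\Psi$ be $\Theta_\ell$, followed by the exact flow from $\ell$ to $1$ under $u_0$, followed by $\lambda$. Accounting for the truncation error, the sum in (12) equals
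$$\iint_{[-1,1]^2}\partial_\sigma\partial_\tau\Psi(X_0)\,d\sigma\,d\tau+O(\ell h^{\nu+1}).\tag{14}$$

Define the vector fields
$$Y_x=\varphi\sum_\beta\tilde c^1_\beta(x)\Theta_x^*f_\beta,\qquad Z_y=\varphi\sum_\alpha\tilde c^2_\alpha(y)\Theta_y^*f_\alpha.$$
Formula (4) gives
$$\partial_\tau\Psi=\int_0^\ell Z_y\Psi\,dy,\qquad\partial_\sigma\Psi=\int_0^\ell Y_x\Psi\,dx,\qquad\partial_\sigma Z_y=\int_0^y[Y_x,Z_y]\,dx.$$
Consequently,
$$\partial_\sigma\partial_\tau\Psi=\Big(\int_0^\ell Z_y\,dy\Big)\Big(\int_0^\ell Y_x\,dx\Big)\Psi+\iint_{x<y}[Y_x,Z_y]\Psi\,dx\,dy.\tag{15}$$

By Lemma 2, the integral of $Y$ or $Z$ over one cell is $O(h^{\nu+1})$ in $C^1$ near $X_0$. Hence the first term of (15) is $O(\ell^2h^{2\nu})$. The same bound holds for the total contribution of the pairs $x<y$ that lie in different cells.

**Step 5: the contribution of one cell.** Let $x<y$ lie in $I_i$, and let $\Theta_{x,y}$ be the flow from $x$ to $y$. Lemma 1 with $\bar c=0$, followed by Taylor's formula, gives in $C^1$
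$$\Theta_{x,y}^*f_\alpha=\sum_{0\le j\le r-|\alpha|}\frac{(\varphi(y-x))^j}{j!}\operatorname{ad}^jf_\alpha+O(h^{r+1-|\alpha|}).$$
Insert this into
$$[\Theta_x^*f_\beta,\Theta_y^*f_\alpha]=\Theta_x^*[f_\beta,\Theta_{x,y}^*f_\alpha]$$
and multiply by $\tilde c^1_\beta(x)\tilde c^2_\alpha(y)=O(\eta^2h^{2s+|\alpha|+|\beta|-2})$. The terms of weight less than $r$ vanish. The terms of weight greater than $r$, and the remainders, are $O(\eta^2h^\nu)$.

For the terms of weight $r$, put $t_x=\omega(x-x_i)$. Then
$$\tilde c^1_\beta(x)=\rho_1(x)\frac{t_x^{\beta-e_l}}{(\beta-e_l)!}+O(\eta^3h^{s+|\beta|-1}),$$
where the first term is zero if $\beta_l=0$. For $s\ge1$ the remainder bound follows from $|\rho_1|\le C\eta h^s\le C\eta h$. For $s=0$ there is no remainder. The same expansion holds for $\tilde c^2_\alpha(y)$.

By Lemma 3 and the binomial formula, the powers of $t_x$ and $t_y$ combine into powers of $t_y-t_x=\omega(y-x)$. This produces the field (8):
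$$[Y_x,Z_y]=\varphi^2\rho_1(x)\rho_2(y)(y-x)^{r-1}\,\Theta_x^*\Omega(\cdot,v_i)+O\big(\eta^2(\eta^2+h)h^{\nu-1}\big).\tag{16}$$

**Step 6: summation.** By (9), the field $\Theta_x^*\Omega(\cdot,v_i)$ applied to $\Psi$ at $X_0$ equals $1+O(\ell)$. Integrate (16) using (10), sum over the cells, and recall that $h\le\ell$. Uniformly in $\sigma$ and $\tau$,
$$\partial_\sigma\partial_\tau\Psi(X_0)=\varphi^2J\eta^2h^{\nu+1}\sum_ia_i^2+O\big(\ell h^\nu(\eta^4+\ell)\big).$$
By (11), the first term has magnitude at least $\varphi^2|J|\eta^2\ell h^\nu/2$. Choose $\ell=\eta^4$ with $\eta$ sufficiently small. Then (12) and (14) give $E\ge h^\nu/C$. Since $h=\ell/(4m)$, part 3 follows. ∎

### 3.4 Proof of Corollary 1

The case $r<\infty$ is Theorem 1. Suppose that $r=\infty$, and write $f=f(\cdot,0)+\sum_lg_lU_l$. Let $G_{l,t}$ be the pull-back of $g_l$ by the time-$t$ flow of $f(\cdot,0)$.

The function $t\mapsto[g_i,G_{l,t}](X)$ is analytic on $[0,\infty)$ and all its derivatives vanish at zero, so it is identically zero. Let $\Theta_x$ be the flow of (1) under any input. By (3), the field $\Theta_y^*G_{l,\varphi(x-y)}$ does not depend on $y\in[0,x]$. Thus $\Theta_x^*g_l=G_{l,\varphi x}$ for every input.

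Now apply (4) along the segment between two inputs. It shows that they have the same prediction whenever they have the same vector
$$\int_0^1\sum_lG_{l,\varphi x}(X)\,u_l(x)\,dx\in\mathbb R^n.$$
So $P$ has rank $n$. For a linear plant, this vector is Artstein's integral. ∎

## 4 Prediction with an unmeasured distributed input

When the distributed input is not measured, the controller stores its own history $u(x)=U(t+\overline D(x-1))$. For a candidate delay $\varphi$, it needs the value $H(X,u,\varphi)=z(1)$ defined by
$$z'=\overline Df(z,u),\qquad z(1-\varphi/\overline D)=X.$$

One option, taken in [1], is to form $\hat u(x)=U(t+\varphi(x-1))$ first. Then $H=P(X,\hat u,\varphi)$ and Theorem 1 applies, but the history must be processed again for each candidate delay.

The other option is to compress the history once and supply $\varphi$ afterwards. This is what happens when the history is held in a fixed linear filter, or when the delay enters only the trunk of a DeepONet. Call a predictor *delay-blind* if the integrands in (2) do not depend on $\varphi$.

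Let $E_m^{\rm blind}$ be the least worst-case error for $H$ among delay-blind predictors of rank $m$, with $u\in K_s$. Let $E_m^{\rm prof}$ be the least worst-case value of $\sup_x|p(x)-\hat p(x)|$ among all predictors of rank $m$.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and suppose that $\partial_Uf$ is nonzero somewhere in $\mathcal X\times\mathcal U$.*

1. *Under Assumption 3, with constants independent of $m\ge1$ and of $\underline D\in(0,\overline D]$,*
$$E_m^{\rm blind}\asymp m^{-(2s+r)}+\Big(\frac{\overline{\Delta D}}m\Big)^{s+1}.\tag{17}$$
2. *For every $r$, including $r=\infty$, we have $E_m^{\rm prof}\asymp m^{-(s+1)}$. For fixed $\overline{\Delta D}>0$, we also have $E_m^{\rm blind}\asymp m^{-(s+1)}$.*

Under Assumption 3, the rank needed for delay-blind accuracy $\epsilon$ is therefore comparable to
$$\epsilon^{-1/(2s+r)}+\overline{\Delta D}\,\epsilon^{-1/(s+1)}.$$
The first term is the cost of nonlinearity and the second is the cost of not knowing the delay. The second is present even for linear plants. Its proof applies to every continuous compression of the history into $m$ numbers, including recurrent and attention-based encoders.

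*Proof.* Put $\vartheta=\overline{\Delta D}/\overline D$, so that the starting point $1-\varphi/\overline D$ ranges over $[0,\vartheta]$.

*Upper bounds.* Use $N$ equal cells in $[0,\vartheta]$ and $N$ equal cells in $[\vartheta,1]$, omitting the first group if $\vartheta=0$. Record the moments (6). Given $\varphi$, solve the projected cell systems from the starting point to $1$.

By (7) and Gronwall's inequality, the first, incomplete cell contributes an error $O((\vartheta/N)^{s+1})$. The complete cells contribute $O(N^{-\nu})$, as in Section 3.2. This is the upper bound in (17).

For the profile, the incomplete cell is the last one, and it contributes $O(N^{-(s+1)})$. The upper bounds in part 2 follow by replacing $r$ with $1$, since $2s+1\ge s+1$.

*Lower bounds.* Fixing $\varphi=\overline D$ and applying Theorem 1 gives the first term of (17).

For the second term, let $\vartheta>0$. Choose an interior point $(X_0,v)$ and an index $l$ with $f_{e_l}(X_0,v)\ne0$. Let $\psi\ge0$ be a nonzero smooth bump supported in $(0,1)$. Place $m+1$ cells of length $h=\ell\vartheta/(m+1)$ in $[0,\ell\vartheta]$, and set
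$$u_a(x)=v+\eta h^s\sum_ia_i\,\psi\Big(\frac{x-x_i}h\Big)e_l.$$
Apply the Borsuk–Ulam theorem on the boundary of $[-1,1]^{m+1}$. It gives a vector $a$ with some $|a_i|=1$ such that $u_a$ and $u_{-a}$ have the same compressed values.

Let $\Theta^a_x$ be the flow from $x$ to $1$ under $u_a$. Choose $\lambda$ with $\lambda\nabla\Theta^0_0(X_0)f_{e_l}(X_0,v)=1$, and put $g_a(x)=\lambda\Theta^a_x(X_0)$. Then
$$g_a'(x)=-\overline D\,\lambda\nabla\Theta^a_x(X_0)f(X_0,u_a(x)).$$
For $x\in[0,\ell\vartheta]$, Gronwall's inequality gives
$$\nabla\Theta_x^a-\nabla\Theta_x^{-a}=O(\ell\eta h^s),\qquad\nabla\Theta^a_x=\nabla\Theta^0_0+O(\ell).$$
Hence, on the $i$th cell,
$$(g_a-g_{-a})'=-2\overline D\eta h^sa_i\,\psi\Big(\frac{x-x_i}h\Big)+O\big(\eta h^s(\eta+\ell)\big).\tag{18}$$
For small fixed $\eta$ and $\ell$, the difference $g_a-g_{-a}$ changes by at least $h^{s+1}/C$ across this cell. Both endpoints of the cell correspond to admissible delays, and at both the predictor gives the same answer for $u_a$ and $u_{-a}$. Its error is therefore at least $h^{s+1}/C$.

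For the profile, fix $\varphi$, take $h=\ell/(m+1)$ and $\lambda f_{e_l}(X_0,v)=1$, and let $g_a=\lambda p_a$, where $p_a$ solves (1) under $u_a$. Since $|p_a-p_{-a}|\le C\ell\eta h^s$ on $[0,\ell]$, formula (18) holds with $\varphi$ in place of $-\overline D$. The two inputs agree at the endpoints of the cell, so the two approximate profiles agree there. The same conclusion follows. ∎

## 5 Stability under a predictor of explicit size

We now return to the measured-input design of [1,5]. Universal approximation requires a compact set of histories, while in closed loop the history is generated by the network itself. The case $s=0$ of Theorem 1 avoids this difficulty, because it requires only a bound on the input. We also approximate the update law, so that no exact predictor remains in the controller.

**Assumption 4.** The input is scalar and $f(X,U)=f(X,0)+gU$ with constant $g$. The map $f(\cdot,0)$ and a feedback $\kappa$ are smooth, vanish at zero and have bounded Jacobians. A smooth function $V$ satisfies
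$$|X|^2\le V\le C|X|^2,\qquad|\nabla V|\le C|X|,\qquad\nabla V\,f(X,\kappa(X))\le-|X|^2/C.$$

Let $p$ solve (1) with $\varphi=\hat D(t)$, and let $w=u-\kappa(p)$. Let $\Phi(x,y)$ be the transition matrix of $\hat D\,\nabla_Xf(p,u)$. Define
$$J_1=\int_0^1(1+x)\,w\,\nabla\kappa(p)\Phi(x,0)\,dx,\qquad J_2=\int_0^1(1+x)\,w^2\,dx.$$
The update signal of [5] is
$$\phi=-\frac{J_1f(X,u(0))}{\Lambda},\qquad\Lambda=1+V(X)+bJ_2.$$
Given approximations $\hat P,\hat J_1,\hat J_2$, we use
$$U=\kappa(\hat P),\qquad\dot{\hat D}=\gamma\operatorname{Proj}_{\mathcal D}\{\hat D,\hat\phi\},\qquad\hat\phi=-\frac{\hat J_1f(X,u(0))}{1+V+b\max(\hat J_2,0)}.\tag{19}$$

**Theorem 3.** *Let Assumption 4 hold. Fix $b$ sufficiently large and then $\gamma>0$ sufficiently small. For all $R,\delta>0$ there is a constant $C$ with the following property. For each small $\epsilon$, there is a $\tanh$ neural operator with one averaging layer, outputs $(\hat P,\hat J_1,\hat J_2)$ and size at most $C\epsilon^{-1/2-\delta}$ such that the closed loop (19) satisfies*
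$$|X(t)|+|U(t)|\le C,\qquad\frac1T\int_0^T\big(|X|^2+\|u\|_{L^2}^2\big)\,dt\le C\Big(\epsilon+\frac1T\Big)$$
*for all $t\ge0$ and $T>0$. This holds for all $D,\hat D(0)\in\mathcal D$, all $|X(0)|\le R$ and all measurable initial histories bounded by $R$.*

The second estimate is a time average and does not exclude occasional excursions.

*Proof.* The triple $(P,J_1,J_2)$ is part of the endpoint of a smooth forward complete system with state $(x,\varphi,p,\Phi,J_1,J_2)$. This system is affine in the two inputs $(u,u^2)$. The field multiplying $u^2$ is $(1+x)\partial_{J_2}$. It commutes with the field multiplying $u$, which has no $x$ component and does not depend on $J_2$. So the bracket order is at least $2$.

Apply Theorem 1 with $s=0$, absorbing the square into the polynomial lifting of Appendix B. For any given balls $\mathcal X$ and $\mathcal U$, we obtain a network of the stated size with error $\epsilon$. We choose the balls below.

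The network depends on $u$ only through integrals and is Lipschitz in its $L^1$ norm. The projection is reflection at the endpoints of $\mathcal D$. The contraction principle therefore gives a unique local solution, with $U$ continuous for $t\ge0$.

Put $\tilde D=D-\hat D$. As in [5], differentiation along characteristics gives, almost everywhere,
$$Dw_t=w_x-\nabla\kappa(p)\Big(\tilde D\,\Phi(x,0)f(X,u(0))+D\dot{\hat D}\int_0^x\Phi(x,y)f(p,u)\,dy\Big).$$
Let $\Gamma=|X|^2+\|w\|_{L^2}^2$. Gronwall's inequality gives $|p|^2+\|u\|_{L^2}^2\le C\Gamma$. Hence
$$D\dot\Lambda\le-\frac{|X|^2}C+(C-b)w(0)^2-b\|w\|_{L^2}^2+2bw(1)^2+2b\tilde D\Lambda\phi+Cb|\dot{\hat D}|\Gamma.$$
For $b\ge1$ we have $\Gamma\le\Lambda$, and
$$|\dot{\hat D}|\,\Gamma\le C\gamma\big(\Gamma+w(0)^2\big)+\gamma|\hat\phi-\phi|\Lambda.$$
Let $W=D\log\Lambda+(b/\gamma)\tilde D^2$. The projection satisfies $\tilde D\dot{\hat D}\ge\gamma\tilde D\hat\phi$. For large $b$ and small $\gamma$, we obtain
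$$\dot W\le-\frac{\Gamma}{C\Lambda}+2bw(1)^2+C|\hat\phi-\phi|\le-\frac{\Gamma}{C\Lambda}+C'\epsilon.\tag{20}$$
The last inequality holds while $(X,u)\in\mathcal X\times K_0$, and only $C'$ depends on the balls.

Since $\Lambda\le1+C\Gamma$, for small $\epsilon$ the derivative in (20) is negative whenever $\Gamma\ge1$. When $\Gamma\le1$, the function $W$ is bounded by a fixed constant. Thus $W$, and with it $|X|$, $|P|$ and $|U|$, is bounded in terms of $R$, independently of the balls and of $\epsilon$.

Choose balls strictly larger than these bounds and than $R$. By continuity the solution never leaves them, so it exists for all time. Integrating (20) gives the averaged estimate. ∎

## 6 Examples: the protein clock and the chemostat

The protein clock of [1] has $f_U=e_1$. Its weight-one bracket vanishes, and
$$[f_U,\operatorname{ad}f_U]=-\partial_{X_1}^2f\not\equiv0$$
because of the Hill functions. Hence $r=2$.

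The chemostat of [1] is
$$\dot Z=(\rho_0\mu(S)-\chi-U)Z,\qquad\dot S=U(S_{\rm in}-S)-\mu(S)Z,$$
with $\mu(S)=7S/(2(1+S+S^2))$. In the coordinates $(Z,S-S_{\rm in})$, the field $f_U$ is minus the Euler field. The map $A\mapsto[f_U,[A,f_U]]$ therefore multiplies a homogeneous field of degree $j$ by $-(j-1)^2$. The drift has nonlinear Taylor terms, so again $r=2$.

Both plants are analytic and forward complete, so Assumption 3 holds on every operating domain. Theorems 1 and 2 give the following exact orders for the required rank.

| Task | Bounded inputs ($s=0$) | $C^2$ inputs ($s=2$) |
|---|---|---|
| Prediction $P$ | $\epsilon^{-1/2}$ | $\epsilon^{-1/6}$ |
| Whole profile $p$ | $\epsilon^{-1}$ | $\epsilon^{-1/3}$ |
| Delay-blind prediction | $\epsilon^{-1/2}+\overline{\Delta D}\,\epsilon^{-1}$ | $\epsilon^{-1/6}+\overline{\Delta D}\,\epsilon^{-1/3}$ |

The entry $\epsilon^{-1/3}$ is the exact order of the channel dimension in the uniform approximation theorem of [1], for one averaging layer on a $C^2$ ball. The table shows that it is cheaper to learn the endpoint than the profile.

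Larger orders occur as well. Take $y^{(n)}=F(y)+U$ with $F''\not\equiv0$. Then $\operatorname{ad}^nf_U=(-1)^nF'(y)e_n$, and each further bracket with $f$ brings in one more derivative of $y$. The last coordinate first appears in $\operatorname{ad}^{2n-1}f_U$, so $r=2n$. In particular, the pendulum has $r=4$.

## 7 Conclusion

For smooth forward complete plants satisfying Assumptions 2 and 3, we determined the exact order of the rank of a neural operator predictor and the exponent of its size. We also determined the additional rank needed when the history is compressed without knowledge of the delay.

The results do not cover non-affine plants with merely measurable inputs, or kernels of infinite rank. They do not give the dependence of the constants on $\overline D$ or the amount of data needed for training. Finally, the lower bounds apply to the uniform accuracy that stability theorems assume. They do not exclude stabilization by a less accurate predictor.

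## Appendix A. Proofs of the technical lemmas

*Proof of Lemma 1.* Put $\varrho=\|c-\bar c\|_h$. For a smooth field $A$, let
$$\Delta(A)=\sup_{x\in I}\|(\Theta_x^c)^*A-(\Theta_x^{\bar c})^*A\|_{C^1}.$$
Gronwall's inequality for the flows and their first two derivatives gives
$$\Delta(A)\le C_A\varrho h.\tag{21}$$
This proves the lemma when $|\alpha|\ge r$.

Otherwise, integrate (3) for both flows and subtract. Using (21) and the bounds $|c_\beta-\bar c_\beta|\le\varrho h^{|\beta|-1}$ and $|\bar c_\beta|\le Ch^{|\beta|-1}$, we get
$$\Delta(A)\le Ch\,\Delta([f_0,A])+C\varrho\sum_{\beta:\,[f_\beta,A]\not\equiv0}h^{|\beta|}.$$
For $A=\operatorname{ad}^jf_\alpha$, the definition of $r$ restricts the sum to $|\beta|\ge r+1-|\alpha|-j$. Starting from (21) at $j=r-|\alpha|$, downward induction gives
$$\Delta(\operatorname{ad}^jf_\alpha)\le C\varrho h^{r+1-|\alpha|-j}.$$
The case $j=0$ is the claim. ∎

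*Proof of Lemma 2.* By Lemma 1, replacing $\Theta^c$ with $\Theta^{c[q]}$ changes the term with index $\alpha$ by at most
$$Ch\cdot h^{s+|\alpha|-1}\cdot h^{s+r+1-|\alpha|}=Ch^{\nu+1}.$$
The coefficients $c[q]$ are polynomials with bounded derivatives. So the map $x\mapsto(\Theta_x^{c[q]})^*f_\alpha$, with values in $C^1$, has a bounded derivative of order $s+r$. Its Taylor polynomial of degree $s+r-1$ integrates to zero against $\tilde c_\alpha$. The remainder contributes at most $Ch\cdot h^s\cdot h^{s+r}=Ch^{\nu+1}$. ∎

*Proof of Lemma 3.* It suffices to treat $\beta'=e_i$ and iterate. The bracket $B_{\beta,j,\alpha}$ has weight $r-1$ and so vanishes identically. Differentiating it with respect to $U_i$ gives
$$0=B_{\beta+e_i,j,\alpha}+B_{\beta,j,\alpha+e_i}+\sum_{t<j}\big[f_\beta,\operatorname{ad}^{j-1-t}B_{e_i,t,\alpha}\big].$$
Each $B_{e_i,t,\alpha}$ in the sum has weight $|\alpha|+t<r$ and vanishes. ∎

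## Appendix B. Realization by a $\tanh$ network

We use two results on $\tanh$ networks with one hidden layer [25], [26, Sections 3 and 6].

- A polynomial can be approximated on a compact set to any accuracy with a number of units that depends only on its degree and number of variables.
- A $C^K$ function on a ball in $\mathbb R^{d'}$, $d'\ge2$, can be approximated with uniform error $O(W^{-K/d'})$ using $W$ units.

*Lifting and averaging.* In (6), replace the indicator of $I$ by
$$\tfrac12\big(\tanh A(x-x_0)-\tanh A(x-x_0-h)\big).$$
As $A\to\infty$, the resulting moments converge to (6), uniformly over bounded inputs. Each new integrand is a polynomial of bounded degree in $x$, $u$ and two $\tanh$ units. It can therefore be approximated to any accuracy by a network of bounded size.

Add $n+1$ channels that carry $X$ and $\varphi$. Take the hidden layer $v\mapsto\tanh\int_0^1v$. Multiplying the channels by a small number before this layer, and dividing by it afterwards, makes the activation arbitrarily close to the identity. With $O(N)$ channels and size $O(N)$, we obtain $X$, $\varphi$ and all the moments with error at most $h^{\nu+1}$.

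*Projection.* Rescale a cell to $[0,1]$. The value $v$ and the coefficients of $\Pi c[u]$ are then fixed polynomial functions of the vector $y_I$ of moments (6). The approximate cell map consequently has the form $S(z,y_I,\varphi h)$. The function $S$ is the same for every cell and every small $h$, and it is smooth on a fixed neighborhood of the compact set of its arguments. Extend it smoothly by a cutoff.

Taking $K$ large, we approximate $S$ within $h^{\nu+1}$ by a network of size $C_\delta h^{-\delta}$. Connect $N$ copies in series, with each copy reading its own moments through skip connections. Every copy differs from the exact cell map by $O(h^{\nu+1})$ on $\mathcal Z$, so the induction in Section 3.2 gives total error $O(h^\nu)$.

The total size is at most $C_\delta N^{1+\delta}$. Choosing $N\asymp\epsilon^{-1/\nu}$ proves part 2 of Theorem 1. ∎
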